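# THE COST OF RE-SOLVING AN ALLOCATION POLICY IN NETWORK REVENUE MANAGEMENT

Claude

*Autonomous unpublished manuscript*

Booking controls are commonly taken from a deterministic linear program that is re-solved as sales proceed. Allocations from a single solve are known to be asymptotically optimal when capacities and mean demands are scaled by $k$. We show that re-solving can destroy this property. Suppose that demand is homogeneous Poisson and that the program is nondegenerate and passes an explicit test on its optimal tableau. Then, for large $M$ and $k$, allocations from $M$ equally spaced solves lose revenue of exact order $\sqrt{k\min\{M,k\}}$. The test holds on an open set of two-leg instances, and the lower bound also covers bid-price and certainty equivalent controls that accept ties. For Poisson demand with possibly time-varying rates, re-solved allocations asymptotically earn at least half of the optimal revenue on every network, and one-half is best possible. If demand is known only to obey a law of large numbers, no positive fraction is guaranteed when the number of solves tends to infinity. Finally, allowing several fares per itinerary and breaking ties lexicographically, we characterize the networks on which every re-solving schedule is asymptotically optimal. Among zero-one networks, they are exactly the laminar ones.

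## 1. INTRODUCTION

Airlines, hotels, and railways sell products assembled from shared, perishable resources. Optimal acceptance rules for such networks are out of computational reach, so it is standard to replace demand by its mean and solve a linear program (LP). The solution is turned into allocations or bid prices, and the LP is solved again whenever the seller wishes to account for recent bookings.

The first solve is well understood. Following Gallego and van Ryzin (1997) and Talluri and van Ryzin (1998), Cooper (2002) proved that its allocations are asymptotically optimal as capacities and mean demands are scaled by $k\to\infty$. His only requirement on demand was a law of large numbers. He also gave a two-seat example in which a second solve lowers expected revenue, and he asked when and how such policies should be updated. Secomandi (2008) and Chen and Homem-de-Mello (2010) studied conditions and alternative formulations under which an update does no harm.

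Later asymptotic work has been reassuring. When the LP solution is implemented through acceptance probabilities under homogeneous Poisson demand, frequent re-solving loses $o(k)$ (Maglaras and Meissner 2006). The loss is in fact $O(\sqrt k)$ (Bumpensanti and Wang 2020), and it is $O(1)$ under nondegeneracy (Jasin and Kumar 2012). Suitable thresholds give a bounded loss without nondegeneracy (Bumpensanti and Wang 2020, Vera and Banerjee 2021). For allocations and bid prices themselves, the closest work is that of Jasin and Kumar (2013), who show that no schedule of solves brings the loss below order $\sqrt k$. Since one solve already attains that order, one might conclude that re-solving these controls is at worst useless in large problems.

We show that it can be harmful at first order, and we determine how much and on which networks.

1. *Rate.* Under homogeneous Poisson demand and a condition checked by one dual simplex pivot, $M$ equally spaced solves lose order $\sqrt{k\min\{M,k\}}$ for large $M$ and $k$ (Propositions 1 and 2). Solving about once per request therefore forfeits a fixed fraction of revenue. The lower bound also holds for bid-price controls and for the certainty equivalent control of Bertsimas and Popescu (2003), with ties accepted.
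2. *Worst case.* Under Poisson demand with possibly time-varying rates, the worst asymptotic fraction of optimal revenue earned by re-solved allocations is exactly one-half (Proposition 3). Under Cooper's general assumption on demand, it is one for boundedly many solves and zero when their number tends to infinity (Propositions 1 and 4).
3. *Safe networks.* Suppose that each itinerary may be sold at several fares and that ties are broken lexicographically. Then re-solving is asymptotically optimal for all data and schedules if and only if no two resources are consumed in three different proportions (Proposition 5).

Chen (2026) recently found linear regret for frequent re-solving in a different model, in which actions drive a Markov state and the LP is degenerate. Our lower bound concerns the classical model with a nondegenerate LP. Its cause is a ratchet: forecast revisions of opposite signs trigger different irreversible sales, so their effects add instead of canceling.

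Section 2 states the model, and §3 describes the policies and the ratchet. Section 4 establishes the rate, §5 treats the worst case, §6 characterizes the safe networks, and §7 concludes.

## 2. PROBLEM FORMULATION

There are $m$ resources with capacity vector $c>0$, and there are $n$ customer classes. An accepted class $j$ request pays $f_j>0$ and consumes the column $A_j\ne0$ of a nonnegative matrix $A=(a_{ij})$. Requests arrive one at a time during $(0,\tau]$. The vector $D(t)$ counts requests up to time $t$, and $\mu\equiv ED(\tau)$ is finite and nonzero. By *Poisson demand* we mean that the $D_j$ are independent Poisson processes with deterministic rates $\lambda_j(t)$.

A policy accepts or rejects each request using the history $H_t$, without exceeding capacity. Its sales up to $t$ are $N(t)$, and its revenue is $R\equiv f\cdot N(\tau)$. The supremum of $ER$ over policies is $v$. The basic linear program is

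$$\max\{f\cdot x: Ax\le c,\ 0\le x\le\mu\},\tag{1}$$

with solution $x^*$ and value $\beta>0$.

The $k$th problem has capacity $kc$ and a demand process with mean total $k\mu$. We attach a superscript $(k)$ when needed. Cooper's assumption is

$$k^{-1}D^{(k)}(\tau)\xrightarrow{\mathcal D}\mu.\tag{2}$$

He shows that $v^{(k)}\le k\beta$, and that (2) implies $v^{(k)}/k\to\beta$. Poisson demand is scaled by multiplying its rates by $k$.

We write $\|\cdot\|$ for the $\ell_1$ norm, and apply $\wedge$, $\vee$, and positive and negative parts componentwise. Define the forecasts of remaining and total demand, and the largest forecast deviation, by

$$\Lambda(t)\equiv E(D(\tau)-D(t)\mid H_t),\qquad F(t)\equiv D(t)+\Lambda(t),\qquad \Xi\equiv\sup_{t\le\tau}\|F(t)-F(0)\|.$$

Here $F$ is a martingale, taken right-continuous, and $F(0)=ED(\tau)$. Under (2), bounded convergence gives

$$E|D_j^{(k)}(\tau)-k\mu_j|=2E(k\mu_j-D_j^{(k)}(\tau))^+=o(k).$$

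Doob's inequalities then show that $\Xi^{(k)}/k\to0$ in probability, and that $E\Xi^{(k)}=O(\sqrt k)$ for Poisson demand.

## 3. THE POLICY

A *schedule* is a sequence of stopping times $0=t_0<t_1<\dots<t_M=\tau$, with $M$ finite almost surely. We put $t_l=\tau$ for $l>M$. At each $t_l$ with $l<M$, the re-solving policy $\pi^{\rm RS}$ finds a solution $y^l$ of

$$\max\{f\cdot y: Ay\le c-AN(t_l),\ 0\le y\le\Lambda(t_l)\}.\tag{3}$$

It then accepts the first $\lfloor y_j^l\rfloor$ class $j$ requests in the *period* $(t_l,t_{l+1}]$. Thus $M$ is the number of solves. The case $M=1$ is Cooper's policy $\pi^{\rm LP}$, and his example has $M=2$.

Our lower bound applies to a wider family. A policy *honors the LP* if, with $y^l$ computed from its own sales, it accepts a class $j$ request whenever capacity permits and fewer than $\lfloor y_j^l\rfloor$ such requests have been accepted in the period. It may treat all other requests as it likes. For this family we also allow $M=\infty$. This means that (3) is solved at each arrival time $t$, using $N(t-)$, and that a class $j$ request must be accepted if $y_j\ge1$.

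Besides $\pi^{\rm RS}$, two standard controls honor the LP.

- *Bid-price control* accepts when capacity permits and $f_j\ge p\cdot A_j$, where $p$ is an optimal vector of capacity prices in (3). By complementary slackness, $y_j>0$ implies this inequality.
- *Certainty equivalent control* accepts when $f_j$ is at least the decrease in the current LP value caused by removing the capacity $A_j$. If $y_j\ge1$, then lowering $y_j$ by one shows that this decrease is at most $f_j$.

**Example 1.** Take two legs and homogeneous Poisson demand, with $\tau=1$ and

$$A=\begin{pmatrix}1&0&1&1\\0&1&1&0\end{pmatrix},\quad f=(2,2,6,10),\quad c=(3,1),\quad\lambda=(4,4,2,1).$$

Classes 1 and 2 are local discount classes, class 3 is a connection, and class 4 pays full fare on the first leg. The solution $x^*=(1,0,1,1)$ is unique and nondegenerate.

Let $s$ be the unsold capacity of the first leg, less $\Lambda_4(t)$, less the unsold capacity of the second leg. While class 3 retains an allocation, the updated LP gives $s^+$ seats to class 1 and $s^-$ seats to class 2. Initially $s=k$, and class 1 sales bring $s$ to zero near time $1/4$. From then on, a lull in class 4 demand makes $s$ positive, and a class 1 sale restores the balance. A burst makes $s$ negative, and a class 2 sale restores it. A lull and a burst together leave the forecast unchanged, but they replace a fare of 6 by two fares of 2. The more often the LP is solved, the more of these fluctuations it sees.

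## 4. ASYMPTOTIC RESULTS

We begin with upper bounds. Under $\pi^{\rm RS}$, define the unused allocation of period $l$, and the part of it that exceeds the next forecast, by

$$u^l\equiv y^l-(N(t_{l+1})-N(t_l)),\qquad w^l\equiv(u^l-\Lambda(t_{l+1}))^+.$$

Call class $j$ *open* at $t\in(t_l,t_{l+1}]$ if $y_j^l-(N_j(t-)-N_j(t_l))\ge1$. A request is accepted exactly when its class is open.

LEMMA 1. *On every sample path, $\beta-R^{\rm RS}\le\sum_{l<M}f\cdot w^l$. Moreover:*

(i) *If $u_j^l\ge1$, then class $j$ is open throughout period $l$, and $w_j^l\le(F_j(t_l)-F_j(t_{l+1}))^+$.*

(ii) *If $u_j^l<1$, then $w_j^l\le1$. For Poisson demand, the sum of $w_j^l$ over all such periods is at most $1$.*

PROOF. The vector $u^l-w^l=u^l\wedge\Lambda(t_{l+1})$ is feasible for (3) at time $t_{l+1}$. With $y^M\equiv0$, we therefore have

$$f\cdot y^l\le f\cdot(N(t_{l+1})-N(t_l))+f\cdot w^l+f\cdot y^{l+1}.$$

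Summing over $l$ proves the first claim. In case (i), every class $j$ request in the period is accepted, and the bound follows from $y_j^l\le\Lambda_j(t_l)$. In case (ii), $w_j^l\le(1\wedge\Lambda_j(t_l)-\Lambda_j(t_{l+1}))^+$. For Poisson demand $\Lambda_j$ is nonincreasing, so this bound equals $1\wedge\Lambda_j(t_l)-1\wedge\Lambda_j(t_{l+1})$. These nonnegative terms telescope. □

PROPOSITION 1. *Consider any network and any schedule.*

(i) *If $M$ is at most a constant $\bar M$, then*

$$\beta-ER^{\rm RS}\le\bar M\sum_jf_j\big(E|D_j(\tau)-\mu_j|+1\big).$$

*In particular, (2) and a uniformly bounded number of solves imply $ER^{{\rm RS}(k)}/v^{(k)}\to1$.*

(ii) *For Poisson demand,*

$$\beta-ER^{\rm RS}\le\sum_jf_j\Big(\tfrac12\sqrt{\mu_j\,EM}+1\Big).$$

PROOF. Fix $j$ and put $\delta_l\equiv F_j(t_l)-F_j(t_{l+1})$. By optional sampling, $E\delta_l^+=\frac12E|\delta_l|\le E|D_j(\tau)-\mu_j|$. Lemma 1 now gives (i). For Poisson demand, orthogonality of martingale increments gives $E\sum_l\delta_l^2=\mu_j$. Hence $E\sum_{l<M}|\delta_l|\le\sqrt{\mu_jEM}$ by the Cauchy–Schwarz inequality, and Lemma 1 gives (ii). □

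For the $k$th Poisson problem, this elementary bound is $O(\sqrt{kM})$. It allows no cancellation between periods, so one would expect it to be wasteful. Our main result is that its order is attained.

To state the result, add slack variables to (1), each with zero fare and no upper bound, and extend $x^*$ accordingly. Call (1) *nondegenerate* if it has an optimal basis $B$ in which every basic variable lies strictly between its bounds and every nonbasic variable has a nonzero reduced fare $\bar f_j$. Any vector $x$ satisfying the equality constraints of the $k$th problem obeys the tableau equations

$$x_b-kx_b^*=-\sum_{j\notin B}\bar a_{bj}(x_j-kx_j^*)\quad(b\in B),\qquad f\cdot x-k\beta=\sum_{j\notin B}\bar f_j(x_j-kx_j^*).\tag{4}$$

A class is *marginal* if it is basic. It is *full* if $\bar f_j>0$, so that $x_j^*=\mu_j$, and *closed* if $\bar f_j<0$, so that $x_j^*=0$.

Suppose that demand is Poisson with constant rates $\lambda_j>0$. The *ratchet condition* holds if (1) is nondegenerate and the classes can be labeled as follows.

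**(R1)** Class 1 is the unique minimizer of $x_j^*/\lambda_j$ among the marginal classes.

**(R2)** Class 2 is closed, and it is the unique minimizer of $\bar f_j/\bar a_{1j}$ among the nonbasic variables with $\bar f_j\bar a_{1j}>0$.

**(R3)** Some full class $j$ has $\bar a_{1j}\ne0$.

Thus class 1 is the first to exhaust its allocation, the dual simplex method replaces it by a closed class, and its allocation is exposed to random demand. For fixed $A$, these requirements define an open set of data $(f,c,\lambda)$.

In Example 1, the tableau row of class 1 is $x_1-x_2+x_4+z_1-z_2=2$, where $z_1,z_2$ are the slacks. The candidates in (R2) are $x_2$, $x_4$, and $z_2$, with ratios 2, 8, and 4. The condition therefore holds.

PROPOSITION 2. *Suppose that demand is homogeneous Poisson and that the ratchet condition holds. There are constants $\gamma>0$ and $K_0$ with the following property. If $M\le\infty$ and $M\wedge k\ge K_0$, then every policy $\pi$ that honors the LP with $M$ equally spaced solves satisfies*

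$$ER^{{\rm LP}(k)}-ER^{\pi(k)}\ge\gamma\sqrt{k(M\wedge k)}.$$

*For finite $M$ in this range, $v^{(k)}-ER^{{\rm RS}(k)}=\Theta\big(\sqrt{k(M\wedge k)}\big)$.*

PROOF. We work in the $k$th problem. The letter $C$ denotes constants that depend only on the unscaled data.

*Step 1: Accounting.* Let $x$ consist of the final sales and the final unsold capacities, and put

$$X\equiv\sum_{j\text{ full}}\bar f_j(D_j(\tau)-N_j(\tau))+\sum_{j\notin B,\ j\text{ not full}}|\bar f_j|x_j,\qquad Y\equiv X+\Xi+1.$$

Every term of $X$ is nonnegative, and (4) gives $EX=k\beta-ER^\pi$. An *error* is the rejection of a full class request or the acceptance of a closed class request. There are at most $CY$ errors. Since $\|D(t)-k\lambda t\|\le\Xi$, equation (4) also gives

$$N_1(\tau)\le kx_1^*+CY.\tag{5}$$

For any time $t$, consider the basic solution for $B$ of the LP updated at $t$, whether or not it is feasible. It sets full classes to $\Lambda_j(t)=k\lambda_j(\tau-t)$ and all other nonbasic variables to zero. Let $s_b(t)$ be its basic entries. With the convention $N_b=\lambda_b=0$ for a slack, (4) yields

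$$s_b(t)+N_b(t)-kx_b^*=-\sum_{j\text{ full}}\bar a_{bj}(N_j(t)-k\lambda_jt)-\sum_{j\text{ closed}}\bar a_{bj}N_j(t).\tag{6}$$

Write $s\equiv s_1$. By (5) and (6), for all $t$,

$$|s_b(t)+N_b(t)-kx_b^*|\le CY,\qquad s(t)\ge-CY.\tag{7}$$

Let $S(t)$ be the number of class 1 sales and errors up to $t$; it includes all class 2 sales. Let

$$\xi(t)\equiv\sum_{j\text{ full}}\bar a_{1j}(D_j(t)-k\lambda_jt).$$

For $t<t'$, equation (6) gives

$$|s(t')-s(t)+\xi(t')-\xi(t)|\le C(S(t')-S(t)).\tag{8}$$

*Step 2: Only two bases occur.* Put $\theta\equiv x_1^*/\lambda_1$. By (R1), we can fix $\theta'\in(\theta,\tau)$ such that $\lambda_j\theta'<x_j^*$ for every marginal class $j\ne1$. Let $G\equiv\{Y\le\varepsilon k\}$, where $\varepsilon>0$ is small and depends only on the unscaled data. We claim that on $G$, up to time $\theta'$, capacity never blocks a request and every solve has a unique solution, with

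$$y_1=s^+,\qquad y_2=s^-/|\bar a_{12}|.\tag{9}$$

When $M=\infty$, quantities at a solve time are read as left limits.

Consider capacity first. Put $x_j^\circ\equiv x_j^*\wedge\lambda_j\theta'$ for each class. Then $N_j(\theta')\le kx_j^\circ+CY$. This follows from (5) for class 1, from the error count for closed classes, and from $N\le D$ for the rest.

We also have $Ax^\circ<c$. Otherwise some resource $i$ is tight at $x^\circ$. It is then tight at $x^*$, and it is used by no full class and by no marginal class except class 1. Since $c_i>0$, we have $a_{i1}>0$. Constraint $i$ divided by $a_{i1}$ is therefore the tableau row of class 1, which contradicts (R3). As $1\le Y\le\varepsilon k$ on $G$, capacity suffices for every request when $\varepsilon$ is small.

Next, let $B'$ be obtained from $B$ by replacing class 1 with class 2, and put $\rho\equiv\bar f_2/\bar a_{12}>0$. Under $B'$, class 1 has reduced fare $-\rho$, and every other nonbasic variable $j$ has reduced fare $\bar f_j-\rho\bar a_{1j}$. By (R2), the latter is nonzero and has the sign of $\bar f_j$. So the basic solution for either $B$ or $B'$ is the unique optimum whenever it is feasible. When $s<0$, the solution for $B'$ has $y_1=0$ and $y_2=s/\bar a_{12}$, and by (7) it lies within $CY$ of the solution for $B$.

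We now argue by induction over the solves. Suppose that every earlier solve used $B$ when $s\ge0$ and $B'$ when $s<0$. If a request of a marginal class $b$ has been rejected, then the class $b$ sales since the solve governing that request exceeded $y_b-1\ge s_b-CY$. By (7), its total sales had reached $kx_b^*-CY$. If no request has been rejected, then $N_b=D_b$. In either case, at the current time $t\le\theta'$,

$$N_b(t)\ge k(x_b^*\wedge\lambda_bt)-CY.\tag{10}$$

This constant comes directly from (7), so it does not grow during the induction. Combining (10) with (5), (7), and $N\le D$, we obtain

$$|s_b(t)-k(x_b^*-\lambda_bt)^+|\le CY\qquad(b\in B).$$

For $b\ne1$, the number $k(x_b^*-\lambda_bt)^+$ is at distance at least $k/C$ from the bounds on $y_b$. For $b=1$, it is at least $k/C$ below the upper bound. Also $\Lambda_2(t)\ge k/C$. For small $\varepsilon$, it follows that $B$ is feasible if $s\ge0$ and that $B'$ is feasible if $s<0$. This proves the claim, and it proves (10) for all $t\le\theta'$.

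In particular, $N_1(\theta)\ge kx_1^*-CY$ on $G$. Together with (5) and the error count, this gives

$$S(\theta')-S(\theta)\le CY\quad\text{on }G.\tag{11}$$

*Step 3: Fluctuations force sales.* Put $K\equiv M\wedge k$ and $h\equiv k/K\ge1$. Divide time into blocks of $\lceil M/k\rceil$ periods, or into blocks of length $\tau/k$ if $M=\infty$, discarding any incomplete final block. The block length lies between $\tau/K$ and $2\tau/K$. For large $K$, the interval $[\theta,\theta']$ contains $J\ge K/C$ disjoint triples of consecutive blocks. Call a triple *active* if:

(a) in each outer block, classes 1 and 2 each have at least $\sqrt h$ requests;

(b) on the closure of each outer block, the oscillation of $\xi$ is at most $\kappa\sqrt h$;

(c) across the middle block, $\xi$ changes by at least $\kappa'\sqrt h$ in absolute value.

By Doob's inequality, we can fix $\kappa$ so that (b) has probability at least $1/2$. For any fixed $\kappa'$, the probabilities of (a) and (c) are bounded away from zero uniformly in $k$ and $M$. For large $h$, this follows from the law of large numbers and, by (R3), the central limit theorem. For bounded $h$, it follows because the Poisson means range over a compact subset of $(0,\infty)$, so that any specified counts have probability bounded below. The three events involve different classes or disjoint intervals and are independent. Each triple is therefore active with probability at least some $q=q(\kappa')>0$.

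We claim that, for a suitable $\kappa'$, the count $S$ grows by at least $\sqrt h$ over every active triple on $G$. Suppose that it grows by less. By (a), each outer block contains a rejected class 1 request and a rejected class 2 request. The solves governing these requests lie in the closure of that block. The allocations concerned are less than $\sqrt h+1\le2\sqrt h$, because the policy honors the LP. By (9), we have $s<2\sqrt h$ at one of these solves and $s>-2|\bar a_{12}|\sqrt h$ at the other.

By (b) and (8), it follows that $|s|\le(\kappa+C)\sqrt h$ on the closures of both outer blocks. Applying (8) to the middle block now bounds the change in $\xi$ by $(2\kappa+C)\sqrt h$. This contradicts (c) once we fix $\kappa'>2\kappa+C$.

*Step 4: Conclusion.* Let $Z$ be the number of active triples. By (11), $\sqrt h\,Z\le CY$ on $G$. If $P(G^c)\le q/2$, then $E(Z1_G)\ge qJ/2$, and so $EY\ge q\sqrt h\,K/C=q\sqrt{kK}/C$. If $P(G^c)>q/2$, then $EY\ge q\varepsilon k/2\ge q\varepsilon\sqrt{kK}/2$.

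Finally, $E\Xi\le C\sqrt k$, and Proposition 1 with one solve gives $k\beta-ER^{\rm LP}\le C\sqrt k$. Hence

$$ER^{\rm LP}-ER^\pi\ge EY-C\sqrt k,$$

which proves the lower bound when $K$ is large enough. The matching upper bound for $\pi^{\rm RS}$ follows from Proposition 1 and $v^{(k)}\le k\beta$. □

With homogeneous Poisson demand, then, $M_k$ equally spaced solves make $\pi^{\rm RS}$ asymptotically optimal on all instances if and only if $M_k=o(k)$. In Example 1, bid prices recomputed at every request and certainty equivalent control both lose a fixed fraction of the revenue earned by never updating.

## 5. HOW MUCH CAN RE-SOLVING COST?

Under Poisson demand, the fraction lost has a limit that does not depend on the network. The proof charges losses to sales, in the spirit of the factor-two analysis of greedy algorithms by Fisher et al. (1978).

PROPOSITION 3. (i) *For Poisson demand, every network, and every schedule,*

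$$ER^{\rm RS}\ge\tfrac12\Big(\beta-\sum_jf_j\Big).$$

*Hence $\liminf_kER^{{\rm RS}(k)}/v^{(k)}\ge1/2$.*

(ii) *For every $\varepsilon>0$, there are an instance with a zero-one matrix and piecewise constant Poisson rates, and equally spaced schedules, for which $\limsup_kER^{{\rm RS}(k)}/v^{(k)}\le1/2+\varepsilon$.*

PROOF. (i) Let $o_j(t)$ indicate that class $j$ is open. If $u_j^l\ge1$, then $o_j=1$ throughout period $l$ and $w_j^l\le\Lambda_j(t_l)-\Lambda_j(t_{l+1})$. By Lemma 1(ii),

$$\sum_lw_j^l\le1+\int_0^\tau o_j(t)\lambda_j(t)\,dt.$$

The process $o_j$ is predictable and $N_j(\tau)=\int o_j\,dD_j$, so the integral above has mean $EN_j(\tau)$. Lemma 1 now gives $\beta-ER^{\rm RS}\le\sum_jf_j+ER^{\rm RS}$.

(ii) Fix an integer $g\ge3$, and put $\eta\equiv1/g$ and $\tau\equiv2$. Leg I has capacity $g+1$ and leg II has capacity $g$. There are also $g$ auxiliary legs, each with capacity $1+2\eta$. Table 1 lists the classes; the rate $\rho$ is chosen below. In the $k$th problem, we solve at the multiples of $1/(kg)$.

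**Table 1.** Data for Proposition 3(ii).

| Class | Legs used | Fare | Rate on $(0,1]$ | Rate on $(1,2]$ |
|---|---|---|---|---|
| 1 | I | $\eta$ | $\rho$ | $2g$ |
| 2 | II | $\eta$ | $\rho$ | $2g$ |
| 3 | I and II | $1$ | $0$ | $2g$ |
| 4 | all auxiliary legs | $g+2$ | $1$ | $\eta$ |
| $4+i$, $1\le i\le g$ | I and auxiliary leg $i$ | $1+\eta$ | $0$ | $2g$ |

Consider a solve at $t\le1$, and suppose that every class 4 request so far has been accepted. Put $z(t)\equiv D_4(t)-kt$ and $s\equiv gz(t)-N_1(t)+N_2(t)$; note that $s$ is an integer. The vector

$$y_1=s^+,\quad y_2=s^-,\quad y_3=kg-N_2(t)-s^-,\quad y_4=\Lambda_4(t),\quad y_{4+i}=k\eta-z(t)\tag{12}$$

fills every leg. Whenever it is nonnegative, it is feasible, because all demand bounds except that of class 4 exceed the capacities. It is then the unique optimum by complementary slackness. The prices of leg I, leg II, and each auxiliary leg are $(\eta,1-\eta,1)$ if $s\ge0$ and $(1-\eta,\eta,2\eta)$ if $s<0$. Taking $t=0$ shows that $\beta\ge2g$.

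Let $d_{j,l}$ be the class $j$ demand in period $l$, for $0\le l<kg$. As long as (12) is valid, $s$ follows the recursion

$$s_0=0,\qquad r_l=(s_l^+-d_{1,l})^+-(s_l^--d_{2,l})^+,\qquad s_{l+1}=r_l+gd_{4,l}-1.$$

We let this recursion run for all $l<kg$, whether or not (12) remains valid. It satisfies

$$|r_{l+1}|\le\big(|r_l|+|gd_{4,l}-1|-d_{1,l+1}\wedge d_{2,l+1}\big)^+,$$

and the three terms inside the parentheses are independent. The laws of the $d_{j,l}$ do not depend on $k$. Choose $\rho$ so large that

$$E\exp\big(|gd_{4,l}-1|-d_{1,l+1}\wedge d_{2,l+1}\big)\le\eta.$$

Then $Ee^{|r_{l+1}|}\le1+\eta Ee^{|r_l|}$, so $Ee^{|r_l|}\le1/(1-\eta)$. Since $r_l$ is an integer,

$$P(r_l\ne0)\le\frac{\eta}{(1-\eta)(e-1)}\le\eta.$$

Let $Q$ count the indices $l\le kg-2$ with $r_l=d_{4,l}=r_{l+1}=0$. For each such index, $s_{l+1}=-1$ and the recursion makes a class 2 sale in period $l+1$. Since $P(d_{4,l}\ne0)\le\eta$, we have $EQ\ge(1-3\eta)(kg-1)$.

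The moments $Ee^{|s_l|}$ are uniformly bounded. So, with probability tending to one, both $\max_l|s_l|$ and $\sup_{t\le1}|z(t)|$ are at most $k^{2/3}$. On this event, for large $k$, the auxiliary entries of (12) are positive, and the class 4 allocation exceeds the demand in any period. The policy therefore follows the recursion until time 1, or until a solve at which $kg-N_2-s^-<0$. In either case $N_2(\tau)\ge Q-k^{2/3}$. Thus $\liminf_kEN_2(\tau)/k\ge g-3$.

Class 4 and the auxiliary classes pay at most $1+2\eta$ per unit of auxiliary capacity, so they contribute at most $kg(1+2\eta)^2\le k(g+6)$. Classes 1 and 2 contribute at most $\eta k(2g+1)\le3k$. Class 3 contributes at most $kg-N_2(\tau)$. Hence $\limsup_kER^{{\rm RS}(k)}/k\le g+12$. The limiting ratio is at most $1/2+6/g$, and $g$ is arbitrary. □

The Poisson assumption matters in part (i) because it limits the total downward revision of a forecast. Condition (2) imposes no such limit. The next result shows that the boundedness of $M$ in Proposition 1(i) cannot be relaxed.

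PROPOSITION 4. *Let $A$ be the matrix of Example 1. For every $\varepsilon>0$, there are data $(f,c,\mu)$ with the following property. For any deterministic schedules with $M_k\to\infty$, there are demand processes satisfying (2) for which*

$$\limsup_kER^{{\rm RS}(k)}/v^{(k)}\le\varepsilon.$$

PROOF. For an integer $g\ge3$, take $f=(1/g,1/g,1,2)$, $c=(g+1,g)$, and $\mu=(4g,4g,2g,1)$. Then $\beta=g+2$. It suffices to treat large $k$. Put $L\equiv(M_k-1)\wedge k$ and $q\equiv\lceil2gk/L\rceil$, so that $q=o(k)$ and $qL\le(2g+1)k$.

In each interval $(t_{l-1},t_l]$ with $1\le l\le L$, let exactly $q$ requests of each of classes 1 and 2 arrive. An independent fair sign $\zeta_l$ determines which class comes first, so the history reveals $\zeta_l$. Let $W_l$ be the walk $q(\zeta_1+\dots+\zeta_l)$, stopped when its absolute value first exceeds $k/2$. All other requests arrive in the last period, in such numbers that

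$$D_j(\tau)=k\mu_j\quad(j\le3),\qquad D_4(\tau)=k+W_L.$$

We have $|W_L|\le k$, $EW_L=0$, and $EW_L^2\le q^2L=o(k^2)$. So the means are correct, (2) holds, and the walk is stopped with probability tending to zero.

At $t_l$ with $l\le L$, we have $\Lambda_4=k+W_l$, and the other demand bounds are redundant. Put $s\equiv N_2-N_1-W_l$. The unique solution of (3) is

$$y=(s^+,\ s^-,\ kg-N_2-s^-,\ \Lambda_4),$$

provided that its third entry is nonnegative. The leg prices are $1/g$ and $1-1/g$, in an order determined by the sign of $s$.

Suppose that the walk is not stopped. By induction, while this solution remains valid, $s=-q\zeta_l$ at $t_l$ for $1\le l<L$, and the resulting $q$ discount seats are sold in the next period. Therefore

$$N_2(\tau)\ge\min\big\{q\cdot\#\{1\le l<L:\zeta_l=1\},\ kg-q\big\}.$$

Since also $N_2(\tau)\le kg$, the law of large numbers gives $N_2(\tau)/k\to g$ in probability. Hence $EN_3(\tau)=o(k)$. Class 4 contributes at most $2k$ in expectation, and classes 1 and 2 contribute at most $3k$. The limiting ratio is at most $5/(g+2)$. □

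## 6. WHICH NETWORKS ARE SAFE?

Call $A$ *crossed* if it has a $2\times3$ submatrix whose columns are nonzero and pairwise nonproportional, and *uncrossed* otherwise. A zero-one matrix is uncrossed exactly when it is *laminar*: for any two resources, the sets of classes using them are nested or disjoint. Offering an itinerary at an additional fare duplicates a column and does not affect whether $A$ is crossed.

In this section, ties in (1) and (3) are broken lexicographically. Write $x\succ x'$ if the first nonzero entry of $(f\cdot(x-x'),\,x_1-x_1',\dots,x_n-x_n')$ is positive. We always select the $\succ$-largest feasible point. For $0\le a\le b$, let $x(a,b)$ be the $\succ$-largest point of $\{x:Ax\le c,\ a\le x\le b\}$, when this set is nonempty.

A vector $e\ne0$ is *elementary* if $(e,Ae)$ has minimal support among the nonzero vectors of this form. We use two facts from Rockafellar (1969). First, there are finitely many elementary vectors up to scaling. Second, every $d\in\mathbb R^n$ is a sum of at most $n$ elementary vectors that *conform* to $d$, meaning that each nonzero entry of $(e,Ae)$ has the sign of the corresponding entry of $(d,Ad)$. If $e$ is a term in such a sum for $x-x'$, and $0\le\eta\le1$, then $x'+\eta e$ and $x-\eta e$ lie coordinatewise between $x$ and $x'$. Their images under $A$ lie between $Ax$ and $Ax'$.

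LEMMA 2. *If $A$ is uncrossed, then every elementary vector has at most one positive entry and at most one negative entry.*

PROOF. Let $T$ be the support of an elementary vector $e$. Consider the rows $i$ with $(Ae)_i=0$, restricted to the columns in $T$, and call them *tight*. By minimality, their common kernel is spanned by $e$, so their rank is $|T|-1$. If $|T|=1$, there is nothing to prove. If $|T|=2$, then a nonzero nonnegative row is orthogonal to $e$, so the two entries of $e$ have opposite signs.

Suppose that $|T|\ge3$, and choose linearly independent tight rows $r,r'$. The nonzero columns of this pair have exactly two directions. Let $J,J'\subset T$ be the corresponding index sets, labeled so that $r>0$ on $J$ and $r'>0$ on $J'$. Let $e_J$ denote $e$ with its entries outside $J$ set to zero. Since the two directions are linearly independent, both $r$ and $r'$ are orthogonal to $e_J$ and to $e_{J'}$. We show that every tight row $r''$ is orthogonal to $e_J$. This is a contradiction, because $e_J$ is not a multiple of $e$.

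If $r''/r$ is constant on $J$, orthogonality is immediate. Otherwise, $J$ already displays two directions of the pair $(r,r'')$, so $r''$ vanishes wherever $r$ does. In particular, $r''$ vanishes outside $J\cup J'$, and $r''\cdot e_J=-r''\cdot e_{J'}$. This is zero if $r''/r'$ is constant on $J'$.

It remains to exclude the case in which both ratios are nonconstant. Then $r''$ is not identically zero on $J'$, so $r>0$ on $J'$. Symmetrically, $r'>0$ on $J$. The ratio $r''/r$ takes two values on each of $J$ and $J'$, and at most two values overall. So it has the same positive maximum on both sets. The same holds for $r''/r'$. Dividing these maxima shows that $r'/r$ has the same value on $J$ and $J'$, contrary to their definition. □

This sign pattern is a familiar expression of substitutability; see Baldwin and Klemperer (2019). Part (i) of the next lemma is the proximity argument of Cook et al. (1986), and part (ii) follows the approach to substitutes of Granot and Veinott (1985).

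LEMMA 3. (i) *For any $A$, the map $x(a,b)$ is Lipschitz on its domain, with a constant $L\ge1$ that depends only on $A$.*

(ii) *If $A$ is uncrossed, then $x(a,b)\le a\vee x(0,b)$.*

PROOF. (i) Let $x=x(a,b)$ and $x'=x(a',b')$, and let $e$ be a term in a conforming sum for $x-x'$. By symmetry, suppose that $e\succ0$. For small $\eta>0$, the point $x'+\eta e$ satisfies the capacity constraints, so it must violate a bound. Hence, for some $j$, either $e_j>0$ and $x_j'=b_j'$, or $e_j<0$ and $x_j'=a_j'$. In both cases,

$$0<|e_j|\le|x_j-x_j'|\le\|(a,b)-(a',b')\|.$$

There are finitely many elementary directions, so $\|e\|/|e_j|$ is bounded in terms of $A$. Summing over the terms proves (i).

(ii) Let $x=x(a,b)$ and $x'=x(0,b)$, and suppose that $x_j>a_j\vee x_j'$. Choose a term $e$ with $e_j>0$ in a conforming sum for $x-x'$. For small $\eta>0$, the point $x'+\eta e$ is feasible for the bounds $(0,b)$. By Lemma 2, passing from $x$ to $x-\eta e$ lowers only coordinate $j$, so this point is feasible for the bounds $(a,b)$. One of $e$ and $-e$ is $\succ0$, which contradicts the optimality of $x'$ or of $x$. □

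PROPOSITION 5. (i) *Suppose that $A$ is uncrossed and that ties are broken lexicographically. There is a constant $C$, depending only on $A$, such that for all fares, capacities, demand processes, and schedules,*

$$\|N^{\rm RS}(\tau)-x^*\|\le C(1+\Xi)\quad\text{almost surely}.$$

*Under (2), $R^{{\rm RS}(k)}/v^{(k)}$ therefore converges to $1$ in distribution and in mean, for every sequence of schedules. For Poisson demand, $v^{(k)}-ER^{{\rm RS}(k)}=O(\sqrt k)$ uniformly over schedules.*

(ii) *Suppose that $A$ is crossed. After one suitable column is duplicated, the ratchet condition holds on a nonempty open set of data $(f,c,\lambda)$. On this set, $k$ equally spaced solves lose revenue of order $k$.*

PROOF. (i) Put $Y\equiv1+\Xi$. For $l<M$, define

$$b^l\equiv N(t_l)+\Lambda(t_l),\qquad z^l\equiv N(t_l)+y^l=x(N(t_l),b^l).$$

Thus $z^l$ is the plan for total sales, and $N(t_{l+1})\le z^l$. We always have $b_j^l\le\mu_j+Y$. If no class $j$ request has been rejected by $t_l$, then $b_j^l=F_j(t_l)\ge x_j^*-Y$. If one is rejected in period $l$, then $N_j(t_{l+1})>z_j^l-1$.

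Let $\nu_l$ be the number of classes that have had a rejection by $t_l$. Define increasing constants by $C_{-1}\equiv0$ and $C_\nu\equiv(2nL+1)Ln(C_{\nu-1}+1)$. We prove by induction on $l$ that

$$\|z^l-x^*\|\le C_{\nu_l}Y.\tag{13}$$

Write $\nu=\nu_l$, and take any $i\le l$. A class $j$ that has had a rejection by $t_i$ had its first one in a period $l'<i$ with $\nu_{l'}\le\nu-1$. The induction hypothesis gives

$$b_j^i\ge N_j(t_i)\ge x_j^*-(C_{\nu-1}+1)Y.$$

So $b^i$ is within $n(C_{\nu-1}+1)Y$ of the box $\{b:x^*\le b\le\mu\}$, on which $x(0,b)=x^*$. By Lemma 3(i),

$$\|x(0,b^i)-x^*\|\le\delta\equiv Ln(C_{\nu-1}+1)Y\qquad(i\le l).$$

Lemma 3(ii) now rules out the ratchet. It gives

$$N(t_{i+1})\le z^i\le N(t_i)\vee x(0,b^i),$$

so $N_j(t_l)\le x_j^*+\delta$ for every $j$, however many solves have occurred. Hence $N(t_l)$ is within $2n\delta$ of $a\equiv N(t_l)\wedge x(0,b^l)$. Since $x(a,b^l)=x(0,b^l)$, Lemma 3(i) yields $\|z^l-x^*\|\le(2nL+1)\delta$. This is (13).

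Now $N(\tau)\le z^{M-1}$ bounds final sales from above. For the lower bound, a class with a rejection has $N_j(\tau)\ge x_j^*-(C_n+1)Y$ by (13), and any other class has $N_j(\tau)=D_j(\tau)\ge x_j^*-Y$. This proves the pathwise inequality. The asymptotic statements follow from the estimates on $\Xi^{(k)}$ and $v^{(k)}$ in §2, since capacity bounds $R^{{\rm RS}(k)}/k$ uniformly.

(ii) Let $\hat A_j$ be column $j$ restricted to two rows that display three directions. Label the classes so that $\hat A_1,\hat A_2$ are linearly independent and

$$\hat A_3=\alpha_1\hat A_1+\alpha_2\hat A_2,\qquad\alpha_1,\alpha_2>0.$$

Add a class 4 that duplicates the column of class 1. For small $\eta>0$, set

$$f_1=\|\hat A_1\|-\eta,\quad f_2=\|\hat A_2\|-\eta,\quad f_3=\|\hat A_3\|,\quad f_4=\|\hat A_1\|+1,$$

and put $(x_1^*,\dots,x_4^*)=(1,0,1,1)$. For any other class, take $(f_j,x_j^*)=(\|\hat A_j\|/2,\,0)$ if $\hat A_j\ne0$, and $(f_j,x_j^*)=(1,1)$ otherwise. Let $\tau=1$, $\lambda_1=4$, and $\lambda_3=2$, and let all other rates be 1. Put $c_i=(Ax^*)_i$ for the two chosen rows and $c_i=(Ax^*)_i+1$ for the rest.

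Consider the basis formed by classes 1 and 3 and the slacks of the remaining rows. Its prices for the two chosen resources are $(1,1)+O(\eta)$. The tableau coefficients do not depend on $\eta$, and

$$\bar a_{12}=-\alpha_1/\alpha_2,\qquad\bar f_2=-\eta(1+\alpha_1/\alpha_2),\qquad\bar a_{14}=1.$$

Every other nonbasic reduced fare has the sign required for optimality and stays bounded away from zero as $\eta\to0$. For small $\eta$, the LP is therefore nondegenerate and (R1)–(R3) hold. These conditions persist under small changes in $(f,c,\lambda)$, and Proposition 2 applies. □

## 7. CONCLUSIONS

Cooper's example has a single leg, and on such networks the harm from re-solving vanishes in the limit. The same holds on every uncrossed network, with lexicographic tie-breaking. It can fail as soon as a connecting itinerary competes with local traffic on both of its legs. The loss can then grow with the square root of the number of solves until it becomes a fixed fraction of revenue. Over all networks, that fraction can approach one-half under Poisson demand, and it can approach one under (2) alone.

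Some questions remain. The ratchet condition is sufficient for a given instance to fail, but we have not shown it to be necessary, because it examines only the first allocation to run out. We also have not treated nested booking limits or bid-price controls that reject ties, which need not honor the LP.
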